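\documentclass[letterpaper]{article}
\usepackage{times}
\usepackage{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amsthm,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\begin{document}
\title{Achieving Proportionality up to the Least Valued Items\\ with Arbitrary Entitlements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the allocation of indivisible goods to agents with additive valuations and arbitrary entitlements. When the entitlements are equal, proportionality can be achieved up to the \emph{least} valued items of the other agents' bundles, as in proportionality up to the maximin item (PROPm). When they are unequal, the direct analogs of PROPm, EFx and average-EFx can all fail. We show that a guarantee of this kind nevertheless holds for any number of agents and any entitlements. We compute, in polynomial time, a complete allocation in which every agent receives her entitled fraction of the value that remains after \emph{any} $125$ items are deleted from each of the other bundles (smaller bundles are deleted entirely). Equivalently, weighted envy-freeness up to any $125$ items can always be achieved on average. The constant is not optimized, but it cannot be replaced by $1$. We also give an extension of PROPm to arbitrary entitlements that uses at most one item per bundle, coincides with PROPm for equal entitlements, and can always be satisfied in polynomial time.
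\end{abstract}

\section{Introduction}

We consider the problem of dividing a set $M$ of indivisible goods among $n$ agents whose claims need not be equal, such as heirs to different parts of an estate or partners with different stakes in a firm. Each agent $i$ has an additive valuation $v_i$ and an \emph{entitlement} $w_i>0$, and the entitlements sum to one. An outcome is \emph{proportional} if every agent $i$ receives value at least $w_iv_i(M)$. Since indivisibility can rule out all such outcomes, the question is how large a shortfall an agent should be asked to accept.

One answer is the value of the best item that she did not receive. This is PROP1~\cite{CFS17}, which is achievable for all entitlements~\cite{AMS20}. But PROP1 excuses shortfalls that indivisibility does not force. If an estate consists of a house and thousands of trinkets, it allows one heir to take everything. A convincing excuse should point to bundles from which nothing small could have been handed over, so it should depend on the \emph{least} valued items in those bundles. This is the idea behind envy-freeness up to any item (EFx)~\cite{CKMPSW19}.

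For equal entitlements, \citet{BGGS21a} turned this idea into an achievable relaxation of proportionality. Their notion, PROPm, takes the least valued item of each other bundle and allows a shortfall equal to the largest of these values. They proved existence for up to five agents, and later for any number of agents~\cite{BGGS21b}. They also proposed \emph{average-EFx} (a-EFx), which asks that an agent's EFx inequalities hold on average over the other agents. \citet{KM25} achieved a-EFx up to a factor of $n/(n-1)$ in the permitted shortfall.

These arguments rely on the fact that a bundle of the right size for one agent can be passed on to another, which is no longer true when entitlements differ. Splitting agents into equally entitled copies does not solve the problem, because the least valued items of the copies' bundles may be worth much more than those of their union. The statements themselves also break down: weighted EFx allocations need not exist even for two agents~\cite{HSY24}, and for two agents averaging changes nothing.

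In this paper we show that weighted a-EFx becomes achievable once a constant number of least valued items per bundle is allowed. The same constant works for every number of agents and every vector of entitlements.

\section{Additional Related Work}

For agents with unequal entitlements, the standard guarantees for goods are stated up to the most valued item. \citet{CISZ21} showed that weighted EF1 allocations exist, \citet{AMS20} combined weighted PROP1 with Pareto optimality, and \citet{CSS24} studied families of such relaxations. \citet{BEF24} took a share-based approach and approximated the AnyPrice share by means of a bidding game. \citet{GS25} extended many fairness notions, including PROPm, to unequal entitlements and mapped out the implications among them.

Much less is known about guarantees up to the least valued item. In addition to their counterexample, \citet{HSY24} gave a weighted EFx procedure for two agents when one entitlement is an integer multiple of the other. For general two-agent instances they gave an approximation whose factor depends on the number of items. For chores, weighted proportionality up to any item is always achievable~\cite{LLW22}, whereas its analog for goods (PROPx) fails even with equal entitlements~\cite{AMS20}.

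With equal entitlements, EFx allocations exist for three additive agents~\cite{CGM20}, and a recent preprint treats four~\cite{Four26}. Envy-freeness up to any $k$ items was studied by \citet{ARS22}, and \citet{FKW26} obtained a $\frac{k+1}{k+2}$-approximation of it for $k\ge2$ and any number of additive agents.

We borrow three elementary devices. Assigning items to the agent with the best normalized value appears in the bid-and-take algorithm of~\cite{LLW22} and in the two-agent approximation of~\cite{HSY24}. Treating entitlements as budgets in a sequential auction is as in~\cite{BEF24}. Serving agents one at a time with minimal bundles follows the last diminisher procedure~\cite{Ste48}.

\section{Our Results}

Our main result (Theorem~\ref{thm:main}) is a polynomial-time algorithm that, for additive valuations over goods and arbitrary entitlements, allocates all the items so that every agent $i$ receives value at least
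\[
w_i\cdot v_i(M\setminus D)
\]
for \emph{every} set $D$ formed by taking $k=125$ items from each other bundle (or the whole bundle, if it is smaller). We call this property \emph{weighted a-EF$k$x}. There is no multiplicative loss, and each agent bears the cost of indivisibility only in proportion to her own entitlement. To our knowledge, no guarantee of this form was known with $k$ independent of the entitlements. The statement is false for $k=1$, so the best universal constant lies between $2$ and $125$. We do not determine it.

The difficulty is that agents with large entitlements may be satisfied early. All subsequent rounding errors then fall on a group whose total entitlement is tiny. We prevent this with an auction in which an agent may retire by taking over items that were already sold to others, provided that she was only narrowly outbid on them. The agents who cannot retire in this way have been outbid by a definite margin on much of what was sold. We show that the money they save as a result is enough to pay for the remaining rounding errors.

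Our second result (Theorem~\ref{thm:cpropm}) uses at most one item per bundle. A single maximin item cannot be enough for an agent whose entitlement exceeds $2/n$. We therefore let each agent collect one least valued item from each member of a coalition whose entitlement, without its largest member, is smaller than hers. The resulting notion is exactly PROPm when the entitlements are equal, and we show that it can always be satisfied in polynomial time. This contains the existence theorems of~\cite{BGGS21a,BGGS21b} and gives them a short proof. Our two results use different algorithms, and we do not claim that one allocation satisfies both.

\section{Preliminaries}

An instance has a set $N=\{1,\dots,n\}$ of agents and a finite set $M$ of items. Agent $i$ has a value $v_{ij}\ge0$ for item $j$, and $v_i(B)=\sum_{j\in B}v_{ij}$. The entitlements $w_i>0$ sum to one, and we write $w(L)=\sum_{i\in L}w_i$. An allocation $X=(X_1,\dots,X_n)$ is a partition of all of $M$ into possibly empty bundles. Statements about running time assume rational inputs.

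For a bundle $B$, let $m_i^k(B)$ be the total value to $i$ of her $k$ least valued items in $B$, with $m_i^k(B)=v_i(B)$ if $|B|\le k$. We write $m_i$ for $m_i^1$. Agent $i$ is weighted envy-free up to any $k$ items toward agent $\ell$ if $w_\ell\,v_i(X_i)\ge w_i\,(v_i(X_\ell)-m_i^k(X_\ell))$. Adding these inequalities over all $\ell\ne i$ gives
\begin{equation}\label{eq:avg}
v_i(X_i)+w_i\sum_{\ell\ne i}m_i^k(X_\ell)\ \ge\ w_i\,v_i(M).
\end{equation}
An allocation is \emph{weighted a-EF$k$x} if \eqref{eq:avg} holds for every agent. For $k=1$ and equal entitlements this is the a-EFx notion of~\cite{BGGS21a}.

A nonempty set $L\subseteq N\setminus\{i\}$ is \emph{light for $i$} if $w(L)-\max_{\ell\in L}w_\ell<w_i$. Let
\[
d_i(X)=\max_{L\text{ light for }i}\ \sum_{\ell\in L}m_i(X_\ell),
\]
where a maximum over no sets is zero. An allocation is \emph{coalitional PROPm} if $v_i(X_i)+d_i(X)\ge w_iv_i(M)$ for every agent $i$. A set that is light for $i$ has at most $\lceil w_i/\min_\ell w_\ell\rceil$ members. With equal entitlements the light sets are the singletons, and $d_i(X)$ is the value $\max_{\ell\ne i}m_i(X_\ell)$ of the maximin item.

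Both notions are invariant under scaling a valuation. An agent with $v_i(M)=0$ is satisfied by every allocation, so her valuation may be replaced by any other. Apart from the trivial case $M=\emptyset$, we may therefore normalize $v_i(M)=1$ for all $i$.

\section{Initial Observations}

We begin with two simple examples that explain the form of these definitions.

\begin{observation}\label{obs:fans}
Fix $k\ge1$, any entitlements, and an agent $i$. Let $M=\{1,\dots,n\}$, let $i$ value every item at $1/n$, and let each $\ell\ne i$ value only item $\ell$. In any allocation with $|X_i|>k$, some agent $\ell\neq i$ has $v_\ell(X_\ell)=0$ and $m_\ell^k(X_{\ell'})=0$ for all $\ell'$.
\end{observation}
\begin{proof}
The bundle $X_i$ contains an item $\ell\ne i$ and at least $k$ items that are worthless to agent $\ell$. All other bundles are worthless to her.
\end{proof}

Taking $k=1$, any notion that permits a shortfall of finitely many copies of the maximin item forces $v_i(X_i)\le1/n$ in this instance. It must therefore permit agent $i$ at least $nw_i-1$ copies, and one copy is not enough when $w_i>2/n$. For entitlements proportional to $(\rho,1,\dots,1)$, with $\rho$ a positive integer, this lower bound for the first agent tends to $\rho-1$ as $n$ grows, while coalitional PROPm uses at most $\rho$ copies. The same instance shows that, for any fixed $k$ and $\beta<1$, the coefficient $w_i$ of the sum in \eqref{eq:avg} cannot be lowered to $\beta w_i$. That would require $k/n\ge(1-\beta)w_i$, which fails for $w_i=1/2$ and large $n$.

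Next, $k=1$ is not enough in \eqref{eq:avg}. This follows from~\cite{HSY24}; we include a short example for completeness.

\begin{observation}
For two agents with $3/7<w_1<1/2$, a weighted a-EF$1$x allocation may not exist.
\end{observation}
\begin{proof}
Take four items with unnormalized values $v_1=(3,3,1,1)$ and $v_2=(1,1,0,0)$. If agent~1 receives both of the first two items, then \eqref{eq:avg} requires $0\ge w_2$ for agent~2. If she receives neither, it requires $2\ge5w_1$ for her. If she receives exactly one, then agent~2 has value $1<2w_2$, so $m_2(X_1)$ must be positive. Thus $X_1$ is a single item, and \eqref{eq:avg} requires $3\ge7w_1$. All three requirements are false.
\end{proof}

We now turn to our tools. An agent who can be satisfied with few items may be removed.

\begin{lemma}\label{lem:reduce}
Suppose $n\ge2$ and $v_i(B)\ge w_iv_i(M)$ for a set $B$ of at most $k$ items. Giving $B$ to $i$, together with any weighted a-EF$k$x allocation of $M\setminus B$ to the other agents under the entitlements $w_\ell/(1-w_i)$, yields a weighted a-EF$k$x allocation.
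\end{lemma}
\begin{proof}
Agent $i$ receives her full share. For $\ell\ne i$ we have $m_\ell^k(B)=v_\ell(B)$, so the nonnegative quantity $v_\ell(M)-\sum_{\ell'\ne\ell}m_\ell^k(X_{\ell'})$ equals its counterpart in the smaller instance. Agent $\ell$ receives at least a fraction $w_\ell/(1-w_i)\ge w_\ell$ of it.
\end{proof}

Both of our algorithms use the following \emph{greedy procedure}. Its input is a set of items and, for each participating agent $i$, a nonnegative additive bid function $b_i$ and a target $t_i\ge0$. Each agent starts with $Y_i=\emptyset$ and is \emph{finished} once $b_i(Y_i)\ge t_i$. While there are both an unfinished agent and an unassigned item, we choose such a pair $(i,j)$ maximizing $b_i(j)$ and add $j$ to $Y_i$.

\begin{lemma}\label{lem:greedy}
The greedy procedure has the following properties.
\begin{enumerate}
\item[(a)] Each agent $\ell$ receives items in nonincreasing order of $b_\ell$, and $b_\ell(Y_\ell\setminus\{j\})<t_\ell$ for every $j\in Y_\ell$.
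\item[(b)] If $i\neq\ell$ is unfinished when $\ell$ receives her last item, then $b_i(j)\le b_\ell(j)$ for all $j\in Y_\ell$, and $b_i(Y_\ell)\le t_\ell+\min_{j\in Y_\ell}b_i(j)$.
\item[(c)] If $i$ never finishes, then all items are assigned, and her total bid for them is at most $\sum_\ell b_\ell(Y_\ell)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The set of available pairs only shrinks, so the winning bids do not increase. An agent is unfinished before she receives her last item, which has her lowest bid in $Y_\ell$. This gives (a). In (b), agent $i$ competed for every item of $Y_\ell$, so $b_i\le b_\ell$ on these items. Hence $b_i(Y_\ell\setminus\{j\})<t_\ell$ for each $j\in Y_\ell$. Part (c) follows from the stopping rule and the first claim of (b).
\end{proof}

\section{Coalitional PROPm Allocations for Arbitrary Entitlements}

In this section we serve the agents one at a time. An agent who has seen expensive bundles leave lowers her own target, and she lowers her estimate of what the others deserve by the same factor. This keeps her losses from accumulating.

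\begin{theorem}\label{thm:cpropm}
For any number of agents with additive valuations over goods and any entitlements, a coalitional PROPm allocation exists and can be computed in polynomial time.
\end{theorem}
\begin{proof}
Let $A$ be the set of agents not yet served and $U$ the set of remaining items. For $i\in A$, define her \emph{deficit} as $\delta_i=w(A)-v_i(U)$. Define her \emph{allowance} $a_i$ as the maximum of $\sum_{\ell\in L}m_i(X_\ell)$ over the sets $L$ of consecutively served agents that are light for $i$. Initially $\delta_i=a_i=0$. The allowance never decreases, can be computed in polynomial time, and is at most the final value of $d_i(X)$. We maintain the invariant
\begin{equation}\label{eq:inv}
\delta_i\le a_i\qquad\text{for all }i\in A\text{ with }a_i<w_i.
\end{equation}

Suppose $|A|\ge2$. If some $\ell\in A$ has $a_\ell\ge w_\ell$, we serve her with the empty bundle. Otherwise, let $\tau_i=1-a_i/w_i>0$ and run the greedy procedure on $U$ with bids $b_i=v_i/\tau_i$ and targets $w_i$. By \eqref{eq:inv},
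\[
v_i(U)\ge w(A)-a_i\ge\tau_i\,w(A),
\]
so $b_i(U)\ge w(A)$, and by Lemma~\ref{lem:greedy}(c) some agent finishes. We serve the first such agent $\ell$ with $X_\ell=Y_\ell$ and discard the other assignments. She receives value at least $\tau_\ell w_\ell=w_\ell-a_\ell$.

In both cases the served agent is satisfied. Moreover, every other $i\in A$ with $a_i<w_i$ has $v_i(X_\ell)\le(1-a_i/w_i)w_\ell+m_i(X_\ell)$. This is trivial for the empty bundle, and otherwise it follows from Lemma~\ref{lem:greedy}(b). Her deficit therefore increases by at most
\begin{equation}\label{eq:step}
m_i(X_\ell)-a_i\,w_\ell/w_i,
\end{equation}
where $a_i$ is her allowance before the step.

To verify \eqref{eq:inv} after step $t$, number the served agents $1,\dots,t$ in order, and use superscripts for the values after each step. Fix an unserved agent $i$ with $a_i^t<w_i$. Let $u\in\{1,\dots,t\}$ be the smallest index with $w_{u+1}+\dots+w_t<w_i$. Then $L=\{u,\dots,t\}$ is light for $i$, and summing \eqref{eq:step} over $L$ gives
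\[
\delta_i^t\ \le\ \sum_{\ell\in L}m_i(X_\ell)+\Big(\delta_i^{u-1}-a_i^{u-1}\,\frac{w(L)}{w_i}\Big).
\]
If $u=1$, the term in parentheses is zero. If $u>1$, then $w(L)\ge w_i$ by the choice of $u$, so this term is nonpositive by induction. Hence $\delta_i^t\le a_i^t$.

The last agent $i$ receives all of $U$, which is worth $w_i-\delta_i$ to her. She is satisfied either because $a_i\ge w_i$ or by \eqref{eq:inv}.
\end{proof}

\section{Weighted Average-EF$k$x Allocations for Arbitrary Entitlements}

Coalitional PROPm may charge an agent for whole items even when her entitlement is very small. Inequality~\eqref{eq:avg} charges her only a $w_i$ fraction of each item, so the rounding errors have to be shared widely. The auction below lets agents overspend only while a constant fraction of the money is still available to cover the excess.

\begin{theorem}\label{thm:main}
For any number of agents with additive valuations over goods and any entitlements, a weighted a-EF$k$x allocation with $k=125$ exists and can be computed in polynomial time.
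\end{theorem}
\begin{proof}
Fix $k=125$. The case $n=1$ is trivial. By applying Lemma~\ref{lem:reduce} repeatedly and then normalizing, we may assume that $v_i(M)=1$ and
\begin{equation}\label{eq:small}
v_i(B)<w_i\qquad\text{for every agent $i$ and every set $B$ of at most $125$ items.}
\end{equation}

\paragraph{Selling an item.}
The auction maintains a set $A$ of \emph{active} agents, a set $U$ of \emph{unsold} items, and an amount $R$ of remaining money. Initially $A=N$, $U=M$ and $R=1$. The \emph{rate} of an active agent $i$ is $\lambda_i=R/v_i(U)$, and her bid for an item $j\in U$ is $\lambda_iv_{ij}$. Thus her bids always sum to $R$. To \emph{sell} an item $j$, we record its \emph{price} and the \emph{margin} by which each active agent was outbid,
\[
p_j=\max_{i\in A}\lambda_iv_{ij},\qquad e_{ij}=p_j-\lambda_iv_{ij}.
\]
We then remove $j$ from $U$, subtract $p_j$ from $R$, and update the rates. Recorded prices and margins never change. We write $p(B)=\sum_{j\in B}p_j$.

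\paragraph{Cheap items.}
Every sold item is either in the final bundle of an agent who has \emph{retired}, or is \emph{held} by the active agent who won it. Let $H_i$ be the set currently held by $i$, and let $r_i=w_i-v_i(H_i)$ be her remaining need. For a sold item $j$, let
\[
r_{ij}=w_i-v_i(\{h\in H_i: h\text{ was sold before }j\})\ \ge\ r_i .
\]
These quantities always refer to the current set $H_i$. The auction also maintains a \emph{clock} $s$, which is set in Step~1 below. A sold item $j$ is \emph{cheap for $i$} if
\begin{equation}\label{eq:cheap}
e_{ij}\,r_{ij}\le 6s\,v_{ij}.
\end{equation}
Let $C_i$ be the set of items that are held by some active agent and are cheap for $i$. Since $e_{ij}=0$ for $j\in H_i$, we have $H_i\subseteq C_i$. Let $T_i$ consist of the three unsold items that $i$ values most, or all of $U$ if $|U|<3$. We say that $i$ is \emph{ready} if $v_i(C_i\cup T_i)\ge w_i$.

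\paragraph{The rounds.}
While $R>1/4$ and $A\ne\emptyset$, we perform the following round, breaking ties arbitrarily.
\begin{enumerate}
\item Choose $i\in A$ and $j\in U$ maximizing $\lambda_iv_{ij}$. Sell $j$, add it to $H_i$, and set $s=p_j$.
\item If some active agent is ready, choose one such agent $\ell$ and set $X_\ell=C_\ell\cup T_\ell$ and $s_\ell=s$. Sell the unsold items of $X_\ell$ one at a time. These sales only determine prices and margins: the items go to $\ell$ regardless of who bids most. Remove the other items of $X_\ell$ from their holders, and retire $\ell$ from $A$.
\end{enumerate}
A retired agent has her full share, so she satisfies \eqref{eq:avg} however the other items are allocated. We first check that the auction is well defined.

\begin{lemma}\label{lem:auction}
The auction has the following properties.
\begin{enumerate}
\item[(a)] At all times $R>0$, and $v_i(U)>0$ for all $i\in A$. The sale of $j$ lowers $\lambda_i$ by an amount $\Delta_{ij}\ge e_{ij}$, and $\Delta_{ij}=0$ if $e_{ij}=0$.
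\item[(b)] The rates lie in $(0,1]$. Once set, the clock never increases and no current bid exceeds it. A sold item that is not cheap for $i$ never becomes cheap for her.
\item[(c)] After Step~1, $v_i(C_i)<w_i$ for all $i\in A$. No active agent is ready at the start or the end of a round.
\item[(d)] If some agent retires, then $122R>55/2$ at the end of the auction.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider a sale of $j$ that leaves money $R'=R-p_j>0$. We have $\lambda_iv_i(U\setminus\{j\})=R'+e_{ij}$. Hence $v_i(U\setminus\{j\})>0$, and the rate falls by $e_{ij}/v_i(U\setminus\{j\})\ge e_{ij}$. Consequently, as long as the money stays positive, (a) holds and the bids and the clock do not increase. An item joins $H_i$ only when it is sold, so $r_{ij}$ does not decrease after the sale of $j$. By \eqref{eq:cheap}, (b) also holds as long as the money stays positive.

We prove positivity, (c) and (d) by induction on the rounds. Initially nobody is ready, by \eqref{eq:small}. Consider a round that starts with no ready agent. Let $C_i^0$ and $T_i^0$ be the sets at its start, and let $j$ be the item sold in Step~1. After this step, $C_i\subseteq C_i^0\cup\{j\}$. Since $v_{ij}\le v_i(T_i^0)$, we get $v_i(C_i)<w_i$. If nobody has retired so far, then
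\[
1-R=\sum_ip(H_i)\le\sum_iv_i(H_i)<\sum_i w_i=1,
\]
so the money is positive after Step~1.

Suppose that some agent $\ell$ retires in this round or has retired earlier. By \eqref{eq:small}, $X_\ell$ has at least $126$ items, so at least $122$ of them were sold in Step~1 of rounds before the current one. Each of these cost at least the current clock $s$, and less than $3/4$ was spent before the current round. Thus $122s<3/4$. The round sells at most four items, each for at most $s$, so $R>1/4-3/122>0$ throughout the round. This gives positivity and (d).

Finally, $v_i(T_i)$ never increases, so an agent can be ready after Step~1 only if $j\in C_i$. If anyone is ready, the retiring agent therefore takes $j$. Every remaining agent then has $C_i\subseteq C_i^0$ and is not ready.
\end{proof}

If all agents retire, we allocate the unsold items arbitrarily and are done. Assume from now on that the auction ends with $A\ne\emptyset$ and $R\le1/4$. Unless stated otherwise, all quantities refer to this final state. Let $F=N\setminus A$ and $S=\sum_{\ell\in F}s_\ell$, and note that $|F|s\le S$. For $i\in A$, define
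\[
y_i=\lambda_ir_i,\qquad G_i=w_i-p(H_i)-y_i,\qquad D_i=\sum_{\ell\in F}m_i^k(X_\ell)\le1 .
\]
Here $y_i>0$ is the cost of her remaining need at her final rate, and $G_i$ is what she would then save out of a budget of $w_i$. The next three lemmas bound the overspending of the retired agents and the resources available to cover it.

\begin{lemma}\label{lem:money}
We have $R\ge\sum_{i\in A}(y_i+G_i)-9S$.
\end{lemma}
\begin{proof}
Consider the moment when $\ell$ is chosen in Step~2. By Lemma~\ref{lem:auction}(c), $v_\ell(C_\ell\setminus H_\ell)<r_\ell$. Every $j\in C_\ell$ has $p_j\le v_{\ell j}+e_{\ell j}$. The margin is zero on $H_\ell$, and by \eqref{eq:cheap} it is at most $6s_\ell v_{\ell j}/r_\ell$ on $C_\ell\setminus H_\ell$. Hence $p(C_\ell)\le w_\ell+6s_\ell$. The items of $T_\ell$ cost at most $3s_\ell$ in total, so $p(X_\ell)\le w_\ell+9s_\ell$. The claim follows from $R=1-\sum_{\ell\in F}p(X_\ell)-\sum_{i\in A}p(H_i)$.
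\end{proof}

\begin{lemma}\label{lem:savings}
Every $i\in A$ satisfies
\begin{align}
G_i&\ge(1-\lambda_i)\,r_i,\label{eq:G1}\\
G_i&\ge6s\Big(1-v_i(U)-w_i-\tfrac43|F|\,w_i\Big).\label{eq:G2}
\end{align}
\end{lemma}
\begin{proof}
Write $j\preceq h$ if $j$ was sold no later than $h$. Then $r_{ij}=r_i+\sum_{h\in H_i:\,j\preceq h}v_{ih}$. For $h\in H_i$ we have $\Delta_{ih}=0$, and so $p_h=(1-\sum_{j\preceq h}\Delta_{ij})v_{ih}$. Summing over all sold items $j$, we obtain
\[
\sum_j\Delta_{ij}r_{ij}=(1-\lambda_i)r_i+\sum_{h\in H_i}(v_{ih}-p_h)=G_i .
\]
Since $p_h\le v_{ih}$ on $H_i$, this proves \eqref{eq:G1}. It also gives $G_i\ge\sum_je_{ij}r_{ij}$. By \eqref{eq:cheap}, this sum is at least $6s$ times the value to $i$ of the sold items that are not cheap for her.

The sold items are worth $1-v_i(U)$ to $i$, so it remains to bound the value of the cheap ones. Those that are still held form $C_i$ and are worth less than $w_i$. For $\ell\in F$, let $C_i^0$ and $T_i^0$ be the sets of agent $i$ at the start of the round in which $\ell$ retired. An item of $X_\ell$ that was sold before that round and is cheap for $i$ at the end belongs to $C_i^0$, by Lemma~\ref{lem:auction}(b). At most four items of $X_\ell$ were unsold at the start of that round, and they are worth at most $\frac43v_i(T_i^0)$. Since $i$ was not ready then, the cheap items of $X_\ell$ are worth at most $\frac43w_i$. This proves \eqref{eq:G2}.
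\end{proof}

\begin{lemma}\label{lem:least}
We have $122S\le1$, and every $i\in A$ satisfies $D_i+(1-\lambda_i)\ge122S$.
\end{lemma}
\begin{proof}
For each $\ell\in F$, take the $125$ items of $X_\ell$ that $i$ values least. At least $122$ of them were sold in Step~1, each at a price of at least $s_\ell$. The selected items therefore have total price at least $122S$, and this total is at most $1$. Each has $p_j\le v_{ij}+e_{ij}$. Their values sum to $D_i$, and their margins sum to at most $\sum_j\Delta_{ij}=1-\lambda_i$.
\end{proof}

\paragraph{Completing the allocation.}
We run the greedy procedure on $U$ for the agents in $A$, with bids $b_i=\lambda_iv_i$ and targets $t_i=(1-D_i)y_i$. Each $i\in A$ receives $H_i\cup Y_i$, and any leftover items go to an arbitrary agent in $A$. The bundles of the retired agents are unchanged. If $i$ finishes, her value is at least
\[
(w_i-r_i)+(1-D_i)r_i\ \ge\ w_i-w_iD_i,
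\]
which implies \eqref{eq:avg}. It remains to show that every agent in $A$ finishes.

Recall that $b_i(U)=R$ and that no bid exceeds $s$. Since $i$ is not ready and $H_i\subseteq C_i$, we also have
\begin{equation}\label{eq:three}
b_i(T_i)<y_i .
\end{equation}
We distinguish two cases, and state each as a lemma.

\begin{lemma}
If no agent retired, then every agent in $A$ finishes.
\end{lemma}
\begin{proof}
Here $S=0$ and $t_\ell=y_\ell$ for all $\ell$. Let $x_\ell$ be the third highest bid of agent $\ell$ on $U$, or zero if $|U|<3$. Then $x_\ell\le\min\{s,y_\ell/3\}$ by \eqref{eq:three}. Let $\ell^*$ be an agent with the largest entitlement, so that $w_\ell\le1/2$ for all $\ell\ne\ell^*$.

We claim that $G_\ell\ge x_\ell$ for all $\ell\ne\ell^*$. If $\lambda_\ell\le3/4$, then \eqref{eq:G1} gives $G_\ell\ge y_\ell/3$. Otherwise $v_\ell(U)=R/\lambda_\ell<1/3$, and \eqref{eq:G2} gives $G_\ell\ge6s(1-\frac13-\frac12)=s$.

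Suppose that $i$ never finishes. An agent $\ell$ who finishes has at least four items in $Y_\ell$, by \eqref{eq:three}. Lemma~\ref{lem:greedy}(b) then gives $b_i(Y_\ell)\le y_\ell+\min\{x_i,x_\ell\}$. An agent $\ell$ who does not finish, including $i$ herself, has $b_i(Y_\ell)\le b_\ell(Y_\ell)<y_\ell$. All items are assigned, so
\[
R<\sum_{\ell}y_\ell+\sum_{\ell\ne i}\min\{x_i,x_\ell\}
\le\sum_{\ell}y_\ell+\sum_{\ell\ne\ell^*}x_\ell
\le\sum_{\ell}(y_\ell+G_\ell).
\]
In the middle inequality, if $i\ne\ell^*$, we bound the term of $\ell^*$ by $x_i$. In the last one we use $G_{\ell^*}\ge0$. This contradicts Lemma~\ref{lem:money}.
\end{proof}

\begin{lemma}
If at least one agent retired, then every agent in $A$ finishes.
\end{lemma}
\begin{proof}
For $i\in A$ let $z_i=b_i(Y_i)$. We have the two bounds
\begin{equation}\label{eq:z}
z_i\le(1-D_i)y_i+s\qquad\text{and}\qquad z_i\le\tfrac43y_i .
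\end{equation}
The first follows from Lemma~\ref{lem:greedy}(a). The second follows from \eqref{eq:three} if $|Y_i|\le3$. Otherwise her bid for her last item is at most a third of her total bid for the earlier ones, and that total is less than $t_i\le y_i$.

Let $Q=122S$. We claim that
\begin{equation}\label{eq:key}
z_i\le y_i+G_i-\tfrac23Q\,y_i+\tfrac{14}3w_iS\qquad\text{for all }i\in A.
\end{equation}
If $\lambda_i\le1/2$, then $G_i\ge y_i$ by \eqref{eq:G1}, and \eqref{eq:key} follows from $z_i\le\frac43y_i$ and $Q\le1$. If $\lambda_i>1/2$, then $v_i(U)=R/\lambda_i<1/2$. Since $|F|\ge1$, inequality \eqref{eq:G2} gives
\[
G_i\ge3s-14|F|\,s\,w_i\ge3s-14w_iS .
\]
Substituting the resulting bound on $s$ into \eqref{eq:z}, we get
\[
z_i\le y_i+G_i-\big(D_iy_i+\tfrac23G_i\big)+\tfrac{14}3w_iS .
\]
By \eqref{eq:G1}, $G_i\ge(1-\lambda_i)y_i$. The term in parentheses is therefore at least $\frac23(D_i+1-\lambda_i)y_i$, which is at least $\frac23Qy_i$ by Lemma~\ref{lem:least}. This proves \eqref{eq:key}.

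Suppose that some agent never finishes. Then $R\le\sum_{i\in A}z_i$ by Lemma~\ref{lem:greedy}(c), so \eqref{eq:z} gives $\sum_{i\in A}y_i\ge\frac34R$. Summing \eqref{eq:key} and applying Lemma~\ref{lem:money}, we obtain
\[
R\ \le\ \sum_{i\in A}z_i\ \le\ (R+9S)-\tfrac12QR+\tfrac{14}3S .
\]
Prices in Step~1 are positive, so $S>0$, and this inequality says that $122R\le82/3$. But $122R>55/2>82/3$ by Lemma~\ref{lem:auction}(d), a contradiction.
\end{proof}

In both cases every active agent finishes, so the allocation is weighted a-EF$k$x.

As for the running time, Lemma~\ref{lem:reduce} is applied at most $n-1$ times, and its hypothesis is tested on each agent's $125$ best items. The auction has at most $|M|$ rounds, each using polynomially many arithmetic operations. A sale multiplies $R$ by $v_i(U\setminus\{j\})/v_i(U)$ for a highest bidder $i$, so all the numbers involved have polynomial bit length.
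\end{proof}

\section{Conclusion}

For additive valuations over goods, proportionality up to the least valued items of the other bundles does not depend on the agents being equally entitled. With at most one item per bundle, PROPm extends to all entitlements once each agent is compared with a light coalition. With a constant number of items per bundle, the averaged form of weighted EFx can be satisfied with no multiplicative loss.

The most immediate open question is the smallest $k$ for which weighted a-EF$k$x allocations always exist. We have shown that $2\le k\le125$, and we suspect that the answer is $2$. A second question is whether one can keep $k=1$ and instead multiply the sum in \eqref{eq:avg} by a universal constant. This would show that $O(nw_i)$ copies of the maximin item suffice, which by Observation~\ref{obs:fans} is the best possible order for $w_i\ge2/n$. Our proof does not give this, because Lemma~\ref{lem:least} needs many distinct items from each bundle. Finally, our argument does not control how a retired agent values the individual bundles formed after she leaves, so it leaves open whether a constant $k$ suffices without averaging.

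\end{document}
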